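# The Exact Expressive Power of Path-Trees and Path Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Path Neural Networks (PathNNs) compute node representations from paths. Michel et al. (2023) state that trees of simple paths, and recursively annotated sets of paths, are strictly more powerful than the Weisfeiler-Leman (1-WL) algorithm. We show that both statements need a correction, and we replace them by sharp results. Trees of simple paths do not subsume 1-WL. Once each tree node records which ancestors are adjacent to it, they subsume 1-WL at the same height and, at sufficient height, determine the graph up to isomorphism. For annotated sets of paths, we find the least level of the WL hierarchy that subsumes each variant. For simple paths of length up to $K$, this level is $\Theta(K)$. Without distance encoding, we also determine exactly which homomorphism counts annotated paths compute. Finally, we construct two graphs on 83 nodes that 3-WL distinguishes and that no PathNN distinguishes, whatever its depth, path length and distance encoding.

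## 1. Introduction

Message passing graph neural networks (GNNs) are bounded by the 1-WL algorithm (Xu et al., 2019; Morris et al., 2019). All that such a model can learn about a node is contained in the WL-Tree, the tree of walks that start at the node. One way to escape this bound is to replace walks by paths, since a path must remember where it has been.

Michel et al. (2023) base PathNNs on two results of this kind. Their main theorem (Theorem 3.3 there) concerns the $\mathcal{AP}$-Tree, the tree of all simple paths from a node. It asserts that different WL-Trees of height $k$ force different $\mathcal{AP}$-Trees of height $k$, and that the converse fails. Their Theorem 3.5 asserts the same for annotated sets of simple or shortest paths. We call these the *tree theorem* and the *annotation theorem*. Graziani et al. (2024) later showed that annotated paths with distance encoding count cycles and are incomparable to $k$-WL. These results do not say how much paths add to 1-WL, or whether long enough paths eventually distinguish all graphs.

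In this paper, we answer these questions for trees and for sets of paths. Our contributions are the following:

- We disprove the first half of the tree theorem and sharpen its second half from 1-WL to $(k-1)$-WL, which is optimal. We then add a simple label under which the first half holds and the trees become a complete invariant.
- We correct the annotation theorem and make it exact. Whereas 1-WL counts homomorphisms from forests, annotated simple paths of any fixed length bound $K\ge4$ count them from precisely the graphs whose blocks are edges, triangles and 4-cycles. For shortest paths, the blocks are edges and triangles.
- We locate annotated paths in the WL hierarchy from both sides. We compute the least level that subsumes them, and we prove that they subsume no level above 1-WL, even with unbounded length and distance encoding.

## 2. Related Work

**Path-based GNNs.** The closest work is that of Graziani et al. (2024), whose Path-WL algorithm is the form of annotation used below. Their results on counting cycles and on $k$-WL use distance encoding. To our knowledge, the graphs that defeat Path-WL in their comparison depend on the length bound, whereas one pair of ours defeats all lengths. Paolino et al. (2024) study cactus patterns for a different model, which is told which paths close into cycles. The $\mathcal{AP}$-Tree is the path tree of Godsil (1981). Bause et al. (2023) found that related pruned trees, including those of Chen et al. (2022), are incomparable to WL-Trees.

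Recording identities or adjacencies along a walk is an idea of Micali & Zhu (2016) and Tönshoff et al. (2023). Soeteman & ten Cate (2025) obtain completeness from nested node individualization. Our labeled trees combine these two ideas, using only the nodes of the $\mathcal{AP}$-Tree.

**Expressive power and counting.** The levels of the WL hierarchy correspond to homomorphism counts from graphs of bounded treewidth (Dvořák, 2010; Dell et al., 2018). Zhang et al. (2024) proposed measuring a GNN by the patterns it counts. Arvind et al. (2020) and Neuen (2024) determined the subgraph counts visible to $k$-WL, building on Curticapean et al. (2017). Our lower bounds on WL levels are applications of their work. The 83-node graphs adapt the parity construction of Cai et al. (1992). Our counting theorem uses a formula of the type known for self-avoiding walks on free products (Gilch & Müller, 2017), and a cancellation in the spirit of the lace expansion (Brydges & Spencer, 1985).

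## 3. Expressive Power of Path Neural Networks

We first fix notation, then state the results, and finally relate them to the PathNN architecture.

### 3.1 Notation

Graphs are finite, simple, undirected and unattributed, and $u\sim v$ denotes adjacency. A path $(v_0,\dots,v_j)$ has distinct nodes and length $j$. The tree $AP_v^k$ consists of the paths of length at most $k$ from $v$, where the parent of a path is obtained by deleting its last node. The WL-Tree $W_v^k$ is defined in the same way from walks. Nodes that we compare may lie in different graphs.

A *block* is the edge $K_2$ or a 2-connected graph. The blocks of $F$ are its maximal subgraphs of this kind. We write $C_j$ for the $j$-cycle and $e(F)$ for the number of edges of $F$. The numbers of homomorphisms and of injective homomorphisms are $\hom(F,G)$ and $\operatorname{inj}(F,G)$. A *quotient* of $F$ is obtained by partitioning its nodes into independent sets, identifying each set, and merging parallel edges.

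A node invariant gives a graph invariant by taking the multiset of its values. It *counts* $F$ if this multiset determines $\hom(F,G)$. It counts a connected rooted graph $(F,r)$ if its value at $v$ determines the number of homomorphisms with $r\mapsto v$.

We number the WL hierarchy as Michel et al. do. For $d\ge2$, two graphs are $d$-WL equivalent if they satisfy the same sentences of counting logic with $d$ variables (Cai et al., 1992). Thus 2-WL has the power of 1-WL. The *dimension* of an invariant is the least $d\geq2$ such that it agrees on all $d$-WL equivalent graphs. We use two known facts.

- **(F1)** Two graphs are $d$-WL equivalent if and only if they have equal homomorphism counts from all graphs of treewidth less than $d$ (Dvořák, 2010; Dell et al., 2018).
- **(F2)** $d$-WL determines $\operatorname{inj}(F,\cdot)$ if and only if all quotients of $F$ have treewidth less than $d$ (Neuen, 2024, Theorem 1.3).

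### 3.2 Theoretical Framework

The proofs are collected in Appendix A. We start with the trees of the tree theorem.

**Proposition 3.1.** *Let $k\ge3$.*

*(a) The invariant $AP^k$ counts a connected rooted graph if and only if it is a tree of height at most 2. Moreover, there are two connected graphs that 1-WL distinguishes and that have the same multiset of $\mathcal{AP}$-Trees at every height.*

*(b) The dimension of $AP^k$ is exactly $k$.*

Part (a) refutes the first half of the tree theorem. For instance, a node of a triangle and the center of a five-node path have the same $\mathcal{AP}$-Tree but different WL-Trees of height 3. Part (b) is the optimal form of the second half.

The original proof discards a repeated node because it was processed at a higher level. What is lost is *which* node was repeated. We therefore keep that information.

**Definition 3.2** (Linked $\mathcal{AP}$-Tree). The tree $LP_v^k$ is $AP_v^k$ with each path $(v_0,\dots,v_j)$ labeled by $\{i<j: v_i\sim v_j\}$. Isomorphisms of such trees must preserve labels.

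**Theorem 3.3.** *Let $k\ge2$, $v\in V(G)$ and $u\in V(H)$.*

*(a) If $W_v^k\not\cong W_u^k$, then $LP_v^k\not\cong LP_u^k$.*

*(b) The dimension of $LP^k$ is exactly $k+1$.*

*(c) Let $G$ and $H$ be connected, and let $G$ have a depth-first search (DFS) tree of height less than $k$ rooted at $v$. Then $LP_v^k\cong LP_u^k$ if and only if some isomorphism $G\to H$ maps $v$ to $u$.*

The height condition in (c) always holds for $k=|V(G)|$. Linked trees are thus a complete invariant of connected rooted graphs.

We now turn to annotated sets of paths, on which PathNNs operate. At step $k$, the scheme of Michel et al. uses only the paths of length exactly $k$. This can lose information.

**Proposition 3.4.** *There are nodes $v,u$ with $W_v^2\not\cong W_u^2$ whose shortest paths of length 2, annotated with degrees, form equal multisets. The multisets remain equal if shorter paths that cannot be extended are padded with dummy nodes and included.*

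Hence the annotation theorem fails for shortest paths as stated. The remedy is to keep the shorter paths in every round, as Path-WL does.

**Definition 3.5** (Annotated paths). Let $1\le K\le\infty$, let $c_0$ be constant, and set
$$c_{t+1}(v)=\Big(c_t(v),\ \{\!\!\{(c_t(v_0),\dots,c_t(v_j))\}\!\!\}\Big),$$
where the multiset ranges over the paths from $v_0=v$ with $1\le j\le K$. The invariant $\mathcal{AP}_K$ maps $v$ to $(c_t(v))_{t\ge0}$. The invariant $\mathcal{SP}^+_K$ uses only shortest paths. The distance-aware invariant $\mathcal{DP}_K$ uses all simple paths and replaces each entry $c_t(v_i)$ by $(c_t(v_i),d(v_0,v_i))$.

Paths of length 1 ensure that $c_t$ refines $t$ rounds of 1-WL. By (F1), all three invariants therefore count forests. The next theorem says exactly what else the first two count.

**Theorem 3.6.** *For $\mathcal{AP}_K$ with $K$ finite, let $q=\min(K,4)$. For $\mathcal{SP}^+_K$ with $K\le\infty$, let $q=\min(K+1,3)$.*

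*(a) The invariant counts a graph, or a connected rooted graph, if and only if each of its blocks is an edge or a cycle of length at most $q$.*

*(b) For a 2-connected graph $J$, it determines $\operatorname{inj}(J,\cdot)$ if and only if $J$ is a cycle of length at most $q$.*

The class of countable patterns stops growing at $K=4$, but the power to distinguish graphs does not. Let $w(K)$ be the largest treewidth of a quotient of the path of length $K$.

**Theorem 3.7.** *For finite $K\ge2$, the dimension of $\mathcal{AP}_K$ is $w(K)+1$, and that of $\mathcal{DP}_K$ is $w(K-1)+2$. Both are $\Theta(K)$. The first exceeds 3 exactly when $K\ge7$, and the second exactly when $K\ge4$. The dimension of $\mathcal{SP}^+_K$ is 3 for $2\le K\le\infty$.*

In view of Theorem 3.3(c), one might expect annotated paths to become complete for $K=\infty$. They do not even subsume 3-WL.

**Theorem 3.8.** *There are two connected graphs on 83 nodes that none of $\mathcal{SP}^+_K$, $\mathcal{AP}_K$ and $\mathcal{DP}_K$ distinguishes, for any $K\le\infty$. This remains true if every path also carries the distances between all pairs of its nodes. The two graphs are distinguished by 3-WL, and already by running 1-WL with each node marked in turn.*

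Thus 1-WL cannot be replaced by a stronger level of the hierarchy in the annotation theorem. Pairwise distances contain the labels of Definition 3.2. The same labeled paths are therefore complete when arranged in a tree and incomplete when pooled into multisets, however often the pooling is repeated.

### 3.3 Consequences for the Model Architecture

For fixed parameters, the node states of a $K$-layer PathNN on all shortest paths or all simple paths are functions of $\mathcal{SP}^+_K$ or $\mathcal{AP}_K$, respectively. With distance encoding, they are functions of $\mathcal{DP}_K$. All our impossibility results therefore apply to these networks. The positive results on annotated paths require injective layers that aggregate every length up to $K$.

Michel et al. observed that, for $K=4$, their model distinguishes strongly regular graphs with distance encoding and distinguishes none without it. Strongly regular graphs with equal parameters are 3-WL equivalent, so Theorem 3.7 explains this observation. It also shows that $K=4$ is the shortest length that could have worked. By Theorem 3.6(b), no fixed $K$ suffices to count 5-cycles or 6-cycles in all graphs without distance encoding.

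### 3.4 Time and Space Complexity

For maximum degree $b\ge2$, the $n$ trees of height $k$ have $\mathcal O(nb^k)$ nodes in total. Each label of Definition 3.2 takes at most $k$ adjacency tests and $k$ bits, so linking costs a factor $\mathcal O(k)$. At the height required by Theorem 3.3(c), the trees can be exponentially large, so that result gives no efficient isomorphism test.

## 4. Conclusion

We replaced the comparison of path-based models with 1-WL by exact statements. Linked trees of simple paths are complete. Annotated sets of simple paths have dimension linear in the path length, yet never subsume 3-WL. We also found all patterns counted by annotated shortest paths and by annotated simple paths of bounded length. The corresponding classes for $\mathcal{AP}_\infty$ and $\mathcal{DP}_K$ remain open.

## A. Proofs of the Statements in Section 3.2

### A.1 Proof of Proposition 3.1

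**(a)** The tree $AP_v^2$ gives the multiset of degrees of the neighbors of $v$. The homomorphism count of a rooted tree of height at most 2 is a product of sums $\sum_{a\sim v}\deg(a)^j$, so it is determined.

For the converse, let $T$ be the tree of all paths from $v$ in a graph $G$. As a rooted graph, $T$ has the same $\mathcal{AP}$-Trees as $(G,v)$. Sending a path to its last node is a homomorphism $T\to G$ that is injective on every neighborhood. For connected $F$, composition with this map therefore injects the rooted homomorphisms $F\to T$ into the rooted homomorphisms $F\to G$. It suffices to find $G$ and a homomorphism $F\to G$ that does not lift to $T$.

If $F$ has a cycle, take $G=F$ and the identity. A lift would embed $F$ in a tree. If $F$ is a tree of height at least 3, take $G=C_3$ and map each node to its depth modulo 3. A lift would give a non-backtracking walk of length 3 from the center of the five-node path $T$, and there is none.

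For the second claim, let gadget $A$ be a rooted triangle and gadget $B$ a five-node path rooted at its center. Identify the nodes of a 4-cycle with the roots of four gadgets, once in the order $AABB$ and once in the order $ABAB$. A path that enters a gadget through its root cannot leave it, and both gadgets have the same $\mathcal{AP}$-Tree at the root. Hence all nodes of the two 4-cycles have the same tree, and the tree of any other node depends only on its gadget type and its position in the gadget. The multisets of trees agree. However, the two nodes of degree 4 that are two steps from a leaf are adjacent only in the first graph, and 1-WL detects this.

**(b)** We show by downward induction on $j\le k-1$ that each possible shape of the subtree of $AP^k$ below a path $(x_0,\dots,x_j)$ is definable with the variables $x_0,\dots,x_{k-1}$. For $j=k-1$, the number of children is the degree of $x_{k-1}$ minus its number of neighbors on the path. The degree can be expressed by quantifying $x_0$ again. For smaller $j$, count the extensions $x_{j+1}$ of each shape. So the dimension is at most $k$.

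For the lower bound, define graphs $X_0,X_1$ as follows. Their nodes are the pairs $(i,S)$, where $i$ is a node of the clique $K_k$ and $S$ is a set of edges at $i$. The size of $S$ is even, except that it is odd for $i=1$ in $X_1$. Join $(i,S)$ and $(j,S')$ if $i\ne j$ and the edge $ij$ lies in both sets or in neither. Over a connected base graph of treewidth at least $d$, this construction gives $d$-WL equivalent graphs (Neuen, 2024, Lemma 4.4 and Theorem 4.2). Here we may take $d=k-1$.

Both graphs are regular of degree $D=(k-1)2^{k-3}$. The nodes $(i,\emptyset)$ form a $k$-clique in $X_0$. Any $k$-clique consists of one node $(i,S_i)$ for each $i$, and each edge of $K_k$ contributes 0 or 2 to $\sum_i|S_i|$. So $X_1$ has no $k$-clique. In a $D$-regular graph, a path of length $k-1$ spans a clique exactly when its prefix of length $j$ has $D-j$ children for every $j\le k-1$. This is visible in $AP^k$, which therefore distinguishes $X_0$ from $X_1$. ∎

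### A.2 Proof of Theorem 3.3

**(a)** Let $\varphi:LP_v^k\to LP_u^k$ be an isomorphism. We show by induction on $j$ that, whenever $\pi$ has length at most $k-j$, the last nodes of $\pi$ and $\varphi(\pi)$ have isomorphic WL-Trees of height $j$. The case $j=0$ is trivial.

For $j\ge1$, the neighbors of the last node of $\pi$ are, each exactly once, the last nodes of the children of $\pi$ and of the prefixes of $\pi$ listed in its label. All these paths have length at most $k-j+1$, and $\varphi$ maps them bijectively to the corresponding paths for $\varphi(\pi)$. The induction hypothesis thus matches the neighbors by their WL-Trees of height $j-1$. Taking $j=k$ proves (a).

**(b)** The induction in the proof of Proposition 3.1(b), started at $j=k$, defines the labeled tree with $k+1$ variables. The labels reveal $(k+1)$-cliques, so $LP^k$ distinguishes the $k$-WL equivalent graphs $X_0,X_1$ built over $K_{k+1}$.

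**(c)** Isomorphic rooted graphs have isomorphic trees. We prove the converse by induction on $k\ge1$, for graphs with node labels. Each path then also carries the label of its last node. Isomorphic trees give $v$ and $u$ equal labels and degrees. For $k=1$, the graph $G$ is a single node, and hence so is $H$.

Let $k>1$. Append to the label of every node of $G-v$ a bit that records adjacency to $v$, and do the same in $H-u$. For a neighbor $a$ of $v$ or $u$, let $C_a$ be the labeled component of $G-v$ or $H-u$ containing $a$. The subtree at the child $a$ of the root is the linked tree of $(C_a,a)$ of height $k-1$. Here the index 0 in a label becomes the new bit, and the other indices are lowered by one.

Let $C$ be a component of $G-v$. The given DFS tree restricts to a DFS tree of $C$ of height less than $k-1$, rooted at some neighbor $a$ of $v$. By induction, a neighbor $a'$ of $v$ or $u$ has the same subtree as $a$ exactly when $(C_{a'},a')\cong(C,a)$. The two graphs therefore have equally many such neighbors.

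Every node in the orbit of $a$ under the label-preserving automorphisms of $C$ carries the adjacency bit. In either graph, the number of such neighbors is thus the size of this orbit times the number of components isomorphic to $C$. Hence every component of $G-v$ occurs equally often in $H-u$.

These components account for $\deg(v)=\deg(u)$ edges at $u$. Since $H$ is connected, $H-u$ has no other component. Matching the labeled components and mapping $v$ to $u$ gives an isomorphism. ∎

### A.3 Proof of Proposition 3.4

Join $v$ to all nodes of a path $a_1a_2a_3a_4a_5$. Attach one leaf to each of $a_1,a_5$ and two leaves to $a_3$. Join $u$ to nodes $b_1,\dots,b_5$, and add all edges among $b_1,\dots,b_4$ except $b_3b_4$. Attach one leaf to each of $b_1,b_2$ and two leaves to $b_5$.

From either root, the shortest paths of length 2 have degree sequences $(5,3,1)$ and $(5,5,1)$, each twice. Exactly two paths of length 1 do not extend to a shortest path, and both have sequence $(5,3)$. However, $v$ has one neighbor of degree 5 and $u$ has two, so $W_v^2\not\cong W_u^2$. ∎

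### A.4 Proof of Theorem 3.6

Rooted counts sum to unrooted counts, and homomorphism counts multiply over the components of the pattern. It is therefore enough to prove sufficiency for rooted patterns and necessity for unrooted patterns. Since $\mathcal{SP}^+_1=\mathcal{AP}_1$, we assume $K\ge2$ for shortest paths.

**Step 1: Sufficiency.** Call a real node function *computable* if it is a function of $c_t$ for some $t$. Sums and products of computable functions are computable. For $\mathcal{AP}_K$, $j\le K$ and computable $f_1,\dots,f_j$, so is
$$S(f_1,\dots,f_j)(v)=\sum_{\text{paths }(v,v_1,\dots,v_j)}f_1(v_1)\cdots f_j(v_j).$$
Let $\Delta(f,g)$ and $Q(f,g,h)$ be the sums $S(f,g)$ and $S(f,g,h)$ restricted to paths whose last node is adjacent to $v$. Put $\eta=\deg-1$.

A path $(v,a,b)$ has $\eta(b)-[b\sim v]$ extensions. Hence
$$\Delta(f,g)=S(f,g\eta)-S(f,g,1),$$
which is computable for $K\ge3$.

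A path $(v,a,b,c)$ has $\eta(c)-[c\sim v]-[c\sim a]$ extensions. The paths with $c\sim a$ are obtained by choosing a neighbor $a$ of $v$ and a triangle $abc$, and excluding the cases $b=v$ and $c=v$. Hence
$$Q(f,g,h)=S(f,g,h\eta)-S(f,g,h,1)-S\big(f\Delta(g,h)\big)+g\,\Delta(f,h)+h\,\Delta(f,g),$$
which is computable for $K\ge4$. Adding the cases $b=v$ and $(a=c,\ b\neq v)$, the sum of $f(a)g(b)h(c)$ over all closed walks $(v,a,b,c,v)$ is
$$Q(f,g,h)+g\,S(f)S(h)+S(fh,g).$$

For $\mathcal{SP}^+_K$, let $S'$ denote the sums over shortest paths. A walk of length 2 ends at distance 0, 1 or 2, so
$$\Delta(f,g)=S'\big(fS'(g)\big)-g\,S'(f)-S'(f,g).$$

Now let all blocks of $(F,r)$ be edges or cycles of length at most $q$. Its rooted count is a product over the blocks containing $r$. Each factor is a sum over the rooted homomorphisms of that block, weighted by the rooted counts of the parts of $F$ attached at its other nodes. By induction on the number of blocks, the formulas above show that it is computable. The functions $\Delta(1,1)$ and $Q(1,1,1)$ give sufficiency in (b).

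**Step 2: A family of vertex-transitive graphs.** Fix $M\geq3$ at least as large as the number of edges of the pattern. For $\mathcal{AP}_K$, also take $M\ge K$. Let $\mathcal B$ contain one copy of each block with at most $M$ edges. Given a vector $m$ of positive integers indexed by $\mathcal B$, form a list $B_1,\dots,B_s$ in which each $B$ appears $m_B$ times.

Take a generator $\gamma_{ia}$ for every $i$ and every $a\in V(B_i)$. Free groups are residually finite, so there is a finite group $\Gamma$ on these generators in which no nonempty reduced word of length at most $2M$ equals 1. For each $g\in\Gamma$ and each $i$, place a copy of $B_i$ on $\Gamma$ by putting $a$ at $g\gamma_{ia}$. Call this copy a *piece*, and say that $g\gamma_{ia}$ has *role* $(i,a)$ in it. Let $G(m)$ be the union of all pieces. Every node has every role in exactly one piece. Left multiplication is transitive on nodes and preserves pieces and roles.

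Moving within a piece from role $(i,a)$ to role $(i,b)$ multiplies on the right by $\gamma_{ia}^{-1}\gamma_{ib}$. A node has different roles in different pieces. Thus a sequence of nontrivial moves, with consecutive moves in different pieces, spells a reduced word. It cannot return to its start within $M$ moves. Consequently, two pieces share at most one node, and **every cycle of length at most $M$ lies in a single piece**.

**Step 3: Homomorphism counts in $G(m)$.** Let $n=|\Gamma|$. Any two edges of a 2-connected graph lie on a common cycle, so every copy of $J\in\mathcal B$ lies in a single piece. Therefore
$$x_J:=\frac{\operatorname{inj}(J,G(m))}{n}=\sum_{B\in\mathcal B}m_B\operatorname{inj}(J,B).$$
When blocks are ordered by their number of edges, the matrix $(\operatorname{inj}(J,B))$ is triangular with positive diagonal. So the $x_J$ form a basis of the linear forms in $m$.

Put $h_J=\hom(J,G(m))/n$. By transitivity, $h_J$ is the number of homomorphisms of $J$ that send a given node to a given node. Let $G$ be a disjoint union of copies of $G(m)$ with $N$ nodes in total. Mapping the blocks of $F$ one at a time gives
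$$\hom(F,G)=N^{\kappa(F)}\prod_{J\text{ block of }F}h_J,\tag{1}$$
where $\kappa(F)$ is the number of components of $F$.

Write $J'\prec J$ if $J'$ has fewer nodes than $J$ and one of the following holds:

- $e(J')<e(J)$;
- $e(J')=e(J)$, and if all degrees of $J$ are even, then so are all degrees of $J'$.

This relation is transitive. Every block $J'$ of a proper quotient of $J$ satisfies $J'\prec J$. Indeed, if $e(J')=e(J)$, then $J'$ is the whole quotient and no edges were merged, so its degrees are sums of degrees of $J$.

By inclusion-exclusion, $\operatorname{inj}(J,\cdot)$ equals $\hom(J,\cdot)$ plus a fixed linear combination of homomorphism counts of proper quotients. By (1), $x_J$ is therefore $h_J$ plus a polynomial in the $h_{J'}$ with $J'\prec J$. Inverting by induction gives
$$h_J=x_J+\big(\text{a polynomial in the }x_{J'}\text{ with }J'\prec J\big),\tag{2}$$
with coefficients independent of $m$. By triangularity, the $h_J$ are algebraically independent polynomials in $m$. Also $h_{K_2}=x_{K_2}$ and $h_{C_3}=x_{C_3}$.

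**Step 4: Path counts in $G(m)$.** Let $\chi(z)=\sum_{k\ge0}p_kz^k$, where $p_k$ is the number of paths of length $k$ from a node.

**Lemma A.1.** *There are rational linear forms $L_1,\dots,L_M$ in $m$ such that*
$$\frac1{\chi(z)}\equiv1-\sum_{k=1}^ML_kz^k\pmod{z^{M+1}}.$$
*The form $L_k$ involves only those $x_J$ with $e(J)\le k$. For $k\ge3$, it involves $x_{C_k}$. For $k\ge5$, it involves $x_{\Theta_k}$, where $\Theta_k$ is a $(k-1)$-cycle with one chord.*

*Proof.* All series are taken modulo $z^{M+1}$. Let $Y_{ia}$ be the generating function of the paths from a node whose first edge lies in the piece where that node has role $(i,a)$. Then $\chi=1+\sum_{i,a}Y_{ia}$. Let $A_i$ be the matrix with zero diagonal whose $(a,b)$ entry is the generating function of the paths from $a$ to $b$ in $B_i$.

Cut a path at the end of its maximal initial segment in one piece. The remainder is a path, possibly trivial, that does not start with an edge of that piece. Conversely, two such parts of total length at most $M$ concatenate to a path. Otherwise, the first repeated node would close a cycle of length at most $M$ with edges in two pieces. Thus
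$$Y_{ia}=\sum_b(A_i)_{ab}\,(\chi-Y_{ib}).$$
Solving this system gives $\sum_aY_{ia}=\chi\lambda_{B_i}$, where
$$\lambda_{B_i}=\sum_{r\ge1}(-1)^{r-1}\,\mathbf 1^{\top}A_i^r\,\mathbf 1 .$$
Hence $1/\chi=1-\sum_Bm_B\lambda_B$, and we set $L_k=\sum_Bm_B[z^k]\lambda_B$.

For a walk $\omega=(\omega_0,\dots,\omega_k)$, call $I\subseteq\{1,\dots,k-1\}$ *admissible* if cutting $\omega$ at the times in $I$ leaves only paths. Put $\varepsilon(\omega)=\sum_{I\text{ admissible}}(-1)^{|I|}$. Then $[z^k]\lambda_B$ is the sum of $\varepsilon(\omega)$ over the walks of length $k$ in $B$.

Suppose that the subgraph traced by $\omega$ has a cut node. Then at some time $j$, the nodes $\omega_{j-1}$ and $\omega_{j+1}$ lie in different components of that subgraph minus $\omega_j$. Two path segments of $\omega$ that meet at time $j$ then share only $\omega_j$. So adding or removing $j$ preserves admissibility, and $\varepsilon(\omega)=0$. Grouping the remaining walks by the block they trace gives
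$$L_k=\sum_{J:\,e(J)\le k}\frac{a_{k,J}}{|\operatorname{Aut}(J)|}\,x_J,$$
where $a_{k,J}$ is the sum of $\varepsilon$ over the walks of length $k$ in $J$ that use every edge. If $e(J)=k$, these walks are the Euler trails of $J$.

For an Euler trail of $C_k$, exactly the nonempty sets are admissible. So $\varepsilon=-1$ and $a_{k,C_k}<0$.

An Euler trail of $\Theta_k$ runs along the three branches between the two nodes of degree 3. Its only repetitions are $\omega_0=\omega_j$ and $\omega_i=\omega_k$, for some $0<i<j<k$. A set is admissible exactly when it meets both $\{1,\dots,j-1\}$ and $\{i+1,\dots,k-1\}$. These two intervals are proper subsets of $\{1,\dots,k-1\}$ that together cover it. The signed sum over all subsets of a nonempty set is zero. Inclusion-exclusion therefore leaves only the term for sets that avoid both intervals, and this term is 1. So $\varepsilon=1$ and $a_{k,\Theta_k}>0$. ∎

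**Step 5: Necessity for $\mathcal{AP}_K$.** Suppose that $\mathcal{AP}_K$ counts $F$. Let $P(m)$ be the product of $h_J(m)$ over the blocks of $F$. Let $\delta$ be an integer vector with $L_1(\delta)=\dots=L_K(\delta)=0$.

For $m$ with large entries, Lemma A.1 shows that $G(m)$ and $G(m+\delta)$ have the same $p_1,\dots,p_K$. By induction on $t$, all nodes of both graphs receive the same $c_t$. Take disjoint copies to make the numbers of nodes equal. Then (1) gives $P(m+\delta)=P(m)$.

This holds for all integer vectors $m$ with large entries, so it is a polynomial identity. Iterating it shows that $P(m+s\delta)$ does not depend on $s$. Degrees in $s$ add under multiplication, so no factor $h_J(m+s\delta)$ depends on $s$. Setting $m=0$, the linear part $\ell_J$ of $h_J$ vanishes at $\delta$. The integer vectors $\delta$ span the common kernel of the rational forms $L_1,\dots,L_K$. Hence, for every block $J$ of $F$,
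$$\ell_J=\beta_1L_1+\dots+\beta_KL_K\tag{3}$$
for some numbers $\beta_k$. By (2), $\ell_J$ involves $x_J$, and otherwise only variables $x_{J'}$ with $J'\prec J$.

If $\beta_k=0$ for all $k\ge3$, the right side of (3) is a multiple of $x_{K_2}$, so $J=K_2$. Otherwise, let $k\ge3$ be the largest index with $\beta_k\neq0$. By Lemma A.1, $e(J)\le k$ and $\ell_J$ involves $x_{C_k}$. If $C_k\prec J$, then $k<|V(J)|\le e(J)\le k$, which is impossible. Hence $J=C_k$, with $k\le K$.

If $k\ge5$, then $\ell_J$ also involves $x_{\Theta_k}$. But $\Theta_k$ has $k$ edges and a node of odd degree, so neither $\Theta_k=C_k$ nor $\Theta_k\prec C_k$. Therefore $k\le\min(K,4)$, which proves (a).

If $\operatorname{inj}(J,\cdot)$ is determined, the same pairs of graphs give $x_J(\delta)=0$. The argument from (3) onward, with $x_J$ in place of $\ell_J$, proves (b).

**Step 6: Necessity for $\mathcal{SP}^+_K$.** Let $G$ consist of copies of $G(m)$ and have $N$ nodes. Its degree is $D=x_{K_2}$. Obtain $\hat G$ by adding an apex adjacent to all nodes. The nontrivial shortest paths from the apex are its $N$ edges. From any other node, they are:

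- one edge to the apex and $D$ edges in $G$;
- $N-1-D$ paths of length 2 through the apex;
- $D(D-1)-x_{C_3}$ paths of length 2 in $G$.

By induction on $t$, the invariant $\mathcal{SP}^+_K$ of $\hat G$ depends only on $N$, $x_{K_2}$ and $x_{C_3}$. On the other hand, splitting by the preimage of the apex gives
$$\hom(F,\hat G)=\sum_{I\subseteq V(F)\text{ independent}}\hom(F-I,G)=\Phi(N,h),$$
where, by (1), $\Phi$ is a polynomial with nonnegative coefficients.

Suppose that $F$ is counted. If $m$ and $m'$ have the same $x_{K_2}$ and $x_{C_3}$, then $\Phi(N,h(m))=\Phi(N,h(m'))$ for infinitely many $N$, and hence for $N=1$. As in Step 5, $\Phi(1,h(m))$ is then invariant under translation by the common kernel of $x_{K_2}$ and $x_{C_3}$. It is therefore a polynomial in these two forms, which equal $h_{K_2}$ and $h_{C_3}$.

By algebraic independence, no other $h_J$ occurs in $\Phi(1,h)$. The term $I=\emptyset$ contains $h_J$ for every block $J$ of $F$, and it cannot cancel. This proves (a).

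For (b), we have $\operatorname{inj}(J,\hat G)=\operatorname{inj}(J,G)+\sum_{a\in V(J)}\operatorname{inj}(J-a,G)$. Each $J-a$ is connected. By inclusion-exclusion and (1), $\operatorname{inj}(J,\hat G)/N$ is thus $h_J$ plus a polynomial in the $h_{J'}$ of blocks with fewer nodes. If it is determined, the same argument forces $J=C_3$. ∎

### A.5 Proof of Theorem 3.7

**Lower bounds.** We apply (F2). The invariant $\mathcal{AP}_K$ determines the number of paths of length $K$, so its dimension is at least $w(K)+1$.

The invariant $\mathcal{DP}_K$ determines the number of paths of length $K$ whose later nodes are all adjacent to the first. These are the embeddings of the graph obtained by adding an apex to a path of length $K-1$. Adding an apex raises treewidth by one, so this graph has a quotient of treewidth $w(K-1)+1$. The dimension is thus at least $w(K-1)+2$.

Finally, $\mathcal{SP}^+_K$ counts triangles by Theorem 3.6, so its dimension is at least 3.

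**Upper bounds.** Let $p+1$ be the claimed dimension, and let $G,H$ be $(p+1)$-WL equivalent. On the nodes of their disjoint union, let $\mathcal A$ be the real span of the rooted homomorphism counts of connected graphs of treewidth at most $p$. Gluing patterns at their roots shows that $\mathcal A$ is an algebra, and it contains the constants. By (F1), each $f\in\mathcal A$ has the same sum over $V(G)$ as over $V(H)$. It suffices to show, by induction on $t$, that $\mathcal A$ contains the indicator of each color class of $c_t$.

The indicator of a level set of $f$ is a polynomial in $f$. We therefore only need to show that the number of paths from $v$ with a prescribed sequence of entries is a function in $\mathcal A$.

For $\mathcal{AP}_K$, inclusion-exclusion writes this number as a linear combination of sums over the homomorphisms of quotients $R$ of a path. The nodes of $R$ are weighted by products of color indicators, which lie in $\mathcal A$. Expanding the weights attaches graphs of treewidth at most $p$ at single nodes of $R$. Since $w$ is nondecreasing, all resulting patterns have treewidth at most $p=w(K)$.

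For $\mathcal{DP}_K$, there are also factors $[d(v,u)=i]$. On our fixed finite graph, such a factor is a function of the numbers of walks of lengths $0,\dots,i$ from $v$ to $u$, and hence a polynomial in them. In each monomial, factors of length 0 identify nodes with the root, which only changes the quotient $R$. The other factors add internally disjoint paths from the root to nodes of $R$, or cycles at the root. Patterns with loops contribute zero, and parallel edges can be merged.

The graph $R$ minus its root is a subgraph of a quotient of a path of length at most $K-1$. So even after its root is joined to all other nodes, $R$ has treewidth at most $w(K-1)+1=p$. Since $p\ge2$, adding paths parallel to edges and cycles at a node preserves this bound. Color weights are handled as before.

For $\mathcal{SP}^+_K$, a shortest path of length $j$ is a walk of length $j$ whose ends are at distance $j$. No inclusion-exclusion is needed, and the only distance factor joins the two ends. The patterns are parallel paths between two nodes, or cycles through one node, so they have treewidth at most 2.

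**Values of $w$.** The quotients of the path of length $K$ are the connected graphs whose edges can all be covered by a walk of length $K$. They have at most $K+1$ nodes, so $w(K)\le K$. For all large even $n$, there are connected cubic expanders on $n$ nodes, and these have treewidth $\Omega(n)$ (see Grohe & Marx, 2009). A walk of length $3n$ covers such a graph, so $w(K)=\Theta(K)$.

Treewidth 2 requires a cycle, so $w(K)\ge2$ exactly when $K\ge3$. Treewidth 3 requires a $K_4$ minor. The only connected graph with such a minor and at most six edges is $K_4$. It has no Euler trail, but a walk of length 7 covers it. So $w(K)\ge3$ exactly when $K\ge7$. ∎

### A.6 Proof of Theorem 3.8

**Construction.** Subscripts lie in $\mathbb Z_{10}$ and superscripts in $\mathbb Z_2$. For $\sigma\in\mathbb Z_2^{10}$, the graph $G_\sigma$ has 40 nodes $e_i^{ab}$, 40 nodes $s_i^{ab}$, two hubs $x^0,x^1$, and an apex $o$ adjacent to all other nodes. Its remaining edges are
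$$e_i^{ab}\sim e_{i+1}^{bc},\qquad e_i^{ab}\sim s_i^{ab},\qquad s_i^{ab}\sim x^{a+b+\sigma_i}.$$
The *fibers* are the sets $E_i=\{e_i^{ab}\}_{a,b}$, $S_i=\{s_i^{ab}\}_{a,b}$, $\{x^0,x^1\}$ and $\{o\}$. Our two graphs are given by $\sigma=(0,\dots,0)$ and $\sigma=(1,0,\dots,0)$.

**Isomorphisms.** Let $y\in\mathbb Z_2^{10}$ and $\xi\in\mathbb Z_2$. Add $(y_i,y_{i+1})$ to the superscripts in $E_i$ and $S_i$, and add $\xi$ to those of the hubs. This is a fiber-preserving isomorphism $G_\sigma\to G_\rho$, where
$$\rho_i=\sigma_i+y_i+y_{i+1}+\xi.\tag{4}$$

Suppose that $\sum_i\sigma_i=\sum_i\rho_i$. Since 10 is even, (4) has a solution for every choice of $\xi$ and of one coordinate $y_i$. By choosing $\xi$ suitably, we can instead prescribe any one pair $(y_i,y_{i+1})$. Hence, for any $v,u$ in the same fiber, some fiber-preserving isomorphism $G_\sigma\to G_\rho$ maps $v$ to $u$.

**Every path misses some $S_j$.** The neighbors of an $s$-node are one $e$-node, one hub and $o$. An $s$-node in the interior of a path is therefore next to one of $x^0,x^1,o$ on that path. So a path has at most six interior $s$-nodes, and at most eight $s$-nodes in total. There are ten fibers $S_j$.

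**Indistinguishability.** Let $\sigma,\tau$ be arbitrary, and let $v\in G_\sigma$ and $u\in G_\tau$ lie in the same fiber. Fix a sequence of fibers that is followed by some path in either graph. It avoids some $S_j$.

Let $\rho$ agree with $\tau$ outside coordinate $j$ and have the same sum as $\sigma$. Then $G_\rho-S_j=G_\tau-S_j$. We thus obtain a fiber-preserving isomorphism $G_\sigma-S_j\to G_\tau-S_j$ that maps $v$ to $u$. It maps the paths from $v$ with the chosen fiber sequence bijectively to those from $u$. It also preserves the pairwise distances in the full graphs, since these have diameter 2 and adjacency determines distance.

Doing this for every fiber sequence gives a bijection between all paths from $v$ and all paths from $u$ that preserves fibers and pairwise distances. In particular, it preserves lengths and shortest paths. By induction on $t$, in each variant, $c_t(v)$ depends only on the fiber of $v$ and not on $\sigma$. The two graphs therefore have the same multiset of annotations.

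**Separation.** The $s$-nodes, $e$-nodes, hubs and apex have degrees 3, 6, 21 and 82, so 1-WL tells these kinds apart. Mark any $e$-node $v$. Then 1-WL successively identifies the $s$-node adjacent to $v$, its hub $x^\xi$, the $s$-nodes adjacent to that hub, and their $e$-neighbors
$$U=\{e_i^{ab}:a+b+\sigma_i=\xi\}.$$
It then identifies the nodes reachable from $v$ within $U$.

Each node of $U\cap E_i$ has exactly one neighbor in $U\cap E_{i+1}$ and one in $U\cap E_{i-1}$. Ten forward steps change the first superscript by $\sum_i(\sigma_i+\xi)=\sum_i\sigma_i$. For every choice of $v$, the reachable set therefore has 10 nodes in the first graph and 20 in the second. So 1-WL with a marked node distinguishes the graphs. The same test is expressible in counting logic with three variables, one of which holds $v$, so 3-WL distinguishes them as well. ∎
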